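# Optimal Uncoded Placement under Unrestricted Delivery: Two Popularity Levels to Within Two Files, and Four Caches Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with nonuniform demands when the placement is uncoded and the delivery is unrestricted. For a library with two popularity levels and any number $K$ of caches, we determine the optimal expected rate up to two files of cache capacity: $R_{\rm LP}(M+2)\le R^*(M)\le R_{\rm LP}(M)$, where $R_{\rm LP}$ is a linear program with $O(K^3)$ variables. For at most four caches, we determine the optimal expected rate exactly for every popularity distribution. Both results rest on a capacity theorem for index coding. We show that a fractional clique cover remains achievable when cliques are allowed negative weights. We then prove that this scheme is optimal among all codes, linear or not, whenever there are two classes of interchangeable receivers or at most four receivers. It can be suboptimal with three classes or with five receivers. The theorem also gives the exact peak rate under uncoded placement for two cache sizes, when there are at least as many files as caches.

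## I. Introduction

### A. Background

In coded caching [2], [3], a server fills $K$ caches before the requests are known and later serves all requests with one broadcast. The placement is called uncoded if the caches store plain bits of the files. For equally popular files, the best tradeoff between cache capacity and delivery rate under uncoded placement is known exactly [4], [5].

Real files are not equally popular, and it is natural to give more storage to the popular ones. Subfiles of different files are then held by different numbers of caches. The structured clique cover (SCC) delivery of [3] only combines subfiles held by the same number of caches, so it misses coding opportunities in such a placement. To find the best placement, one must first find the best delivery.

### B. Related Work

Two lines of work address nonuniform demands. The first fixes a delivery algorithm and designs the placement for it. File grouping was introduced in [6], and schemes with a single popularity threshold were shown to be order-optimal in [7], [8]. The placement for SCC delivery was formulated as an optimization problem in [9], [10]. Saberali, Lampe and Blake [1] analyzed that problem through duality and submodular functions, and described its solution as memory sharing between two-group placements; see also [11]. Their paper is our starting point, although we use none of its results.

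The second line allows every delivery algorithm. Under uncoded placement, the tradeoff is known for two files [12] and for two caches [13]. Reference [13] also treats distinct requests, but only for *popularity-first* placements, in which every cached subfile of a more popular file is at least as large as the corresponding subfile of a less popular one. For unequal cache sizes, the peak rate is known for three caches and for very small or very large total memory [14]. A scheme for two cache sizes is given in [15]. The converses in [4], [5] and [12]–[14] are forms of the acyclic bound for index coding [16].

Index coding itself is solved for three receivers with arbitrary demands and side information [17], and for up to five receivers that each want one message of their own [18]. Fractional clique covers and submodular lower bounds are studied in [19].

### C. Our Contributions

We assume uncoded placement throughout and place no restriction on the delivery.

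- For two popularity levels and any numbers of files and caches, one linear program gives the optimal expected rate up to two files of cache capacity (Theorem 4). Its relative error also vanishes when both groups of files are large compared with $K$.
- For $K\le4$ and any popularity distribution, a linear program gives the optimal expected rate exactly (Theorem 5).
- For two cache sizes and at least $K$ files, a linear program gives the optimal peak rate exactly (Corollary 1).

The delivery behind these results is a *signed clique cover* (Theorem 1). We prove that it is an optimal index code for two classes of interchangeable receivers (Theorem 2) and for at most four receivers (Theorem 3). Neither number can be increased in these two theorems (Proposition 1). As in [1], submodularity is the main tool. Here it is applied to the entropy of an arbitrary broadcast.

The optimal placement can differ in kind from the popularity-first placements of [1], [11] and [13]. In Section V-C, the unique solution of our program stores each unpopular bit in one cache and each popular bit in two. We do not settle the case of three or more popularity levels with five or more caches.

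Section II sets up the problem. Sections III and IV give the delivery scheme and the converses. Section V treats the placement problem, and Section VI concludes.

## II. Problem Setup and Formulation of the Delivery Problem

### A. Problem Setup

A server holds $N$ independent files of $F$ uniform bits each. It is connected by an error-free broadcast link to $K$ caches of $MF$ bits each.

**Notation 1.** We write $[K]=\{1,\dots,K\}$. The family of nonempty subsets of $[K]$ is $\Omega$, and $\mathcal N_k=\{S\in\Omega:k\in S\}$. For numbers $z_S$ and a family $\mathcal F\subseteq\Omega$, we write $z(\mathcal F)=\sum_{S\in\mathcal F}z_S$.

For $T\subseteq[K]$, let $x^n_T$ be the fraction of file $n$ that is stored in exactly the caches of $T$. A placement satisfies
$$\sum_Tx^n_T=1\quad(n\in[N]),\qquad \sum_n\sum_{T\ni k}x^n_T\le M\quad(k\in[K]).$$
It is *symmetric* if $x^n_T=y^n_{|T|}/\binom K{|T|}$ for probability vectors $(y^n_0,\dots,y^n_K)$.

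Cache $k$ requests file $d_k$, and the requests are independent with distribution $(p_n)$. Given $\mathbf d=(d_1,\dots,d_K)$, the server broadcasts $R(\mathbf d)F$ bits, which may be any function of the library. Each cache must recover its requested file without error. We denote by $R^*(M)$ the infimum of $\mathbb E R(\mathbf d)$ over all $F$, all uncoded placements and all deliveries.

In the constructions we take subfile sizes to be rational. The general case follows by continuity.

### B. Delivery as an Index Coding Problem

An *instance* is a finite set of independent uniform messages. Message $e$ has $x_eF$ bits. It is wanted by a nonempty set $V_e$ of caches and held by a disjoint set of caches. Its *scope* $S_e$ is the set of caches that want it or hold it.

Let $\beta$ be the infimum of the broadcast rates that allow every cache to decode all the messages it wants. Define
$$w_k(S)=\sum_{e:\;S_e=S,\;k\in V_e}x_e,\qquad w_k(\mathcal F)=\sum_{S\in\mathcal F\cap\mathcal N_k}w_k(S).$$

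A placement and a demand vector define an instance. Let $G_n=\{k:d_k=n\}$. Subfile $(n,T)$ is wanted by $G_n\setminus T$ and has scope $T\cup G_n$. Subfiles that nobody wants can be fixed to zero, and we discard them.

### C. Price Rules

**Definition 1.** A *price rule* $\pi$ assigns a number $\pi_k(S)\ge0$ to every $S\in\Omega$ and $k\in S$, such that
$$\sum_{k\in S}\pi_k(S)=1,\qquad \pi_k(S)\ge\pi_k(S')\quad\text{whenever }k\in S\subseteq S'.\tag{1}$$
For a given instance, set
$$v(\pi)=\sum_{S\in\Omega}\sum_{k\in S}\pi_k(S)\,w_k(S),\qquad \sigma=\max_\pi v(\pi).\tag{2}$$

For the instance defined by a placement and a demand vector,
$$v(\pi)=\sum_{k}\sum_{T\not\ni k}x^{d_k}_T\,\pi_k(T\cup G_{d_k}).\tag{3}$$

Price rules are the regular stochastic choice functions of Block and Marschak [21]. The simplest ones are *rankings*, which fix an order of the caches and give price one to the first member of each set. The value of a ranking is an acyclic bound.

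Suppose instead that the requests are distinct and the monotonicity condition in (1) is dropped. The maximum in (2) then becomes $\sum_S\max_{k\in S}x^{d_k}_{S\setminus k}$, which is the SCC rate. Thus $\sigma$ lies between the usual converse and the usual achievable rate.

## III. Signed Clique Cover Delivery and Its Dual Problem

Call $\mathcal D\subseteq\mathcal N_k$ a *down-set of* $\mathcal N_k$ if $k\in S\subseteq S'\in\mathcal D$ implies $S\in\mathcal D$.

**Definition 2.** A *signed clique cover* is a real vector $(z_S)_{S\in\Omega}$ such that
$$z(\mathcal D)\ge w_k(\mathcal D)\quad\text{for every }k\text{ and every down-set }\mathcal D\text{ of }\mathcal N_k.\tag{4}$$

For $z\ge0$ and messages wanted by one cache each, this is the fractional clique cover of [14], [19], with $z_S$ the length of the XOR sent to $S$. Negative weights will correspond to a further compression of the clique messages. Such compression is carried out by other means in [5], [20].

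For example, take three caches that each hold the unit message wanted by the next one in a cycle. Weight $1$ on each pair and weight $-1$ on the triple satisfy (4), and give the optimal rate $2$.

**Theorem 1.** *Every instance has a signed clique cover with $z(\Omega)=\sigma$, and this rate is achieved by a linear code. In particular, $\beta\le\sigma$.*

*Proof.* The program (2) is bounded, and it is feasible because $\pi_k(S)=1/|S|$ is a price rule. Its dual minimizes $z(\Omega)$ over real $z_S$ and nonnegative $f_k(S,S')$, $k\in S\subsetneq S'$, subject to
$$z_S+\sum_{S'':\,k\in S''\subsetneq S}f_k(S'',S)-\sum_{S'\supsetneq S}f_k(S,S')\ \ge\ w_k(S)\qquad(k\in S).$$
Sum these constraints over a down-set of $\mathcal N_k$. The terms $f_k$ inside it cancel, and the remaining ones have a negative sign. This gives (4). Hence there is a rational signed clique cover with $z(\Omega)=\sigma$.

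Write $z=z^+-z^-$ for the positive and negative parts. Choose an integer $L$ that makes all $Lx_e$ and $Lz_S$ integers, and split message $e$ into $Lx_e$ symbols of a field $\mathbb F_{2^m}$. Define two matrices $C$ and $E$ with a common set of rows:

- There are $Lz^+_S$ rows with label $S$.
- $C$ has one column for each message symbol, labelled by the scope of its message.
- $E$ has $Lz_S^-$ columns with label $S$.

An entry is a separate indeterminate if the row label is contained in the column label. All other entries are zero.

Let $B_k$ be the following submatrix of $[C\ E]$. Its rows are those whose label contains $k$. Its columns are the symbols wanted by $k$ and the columns of $E$ whose label contains $k$.

Take any set of columns of $B_k$, and let $\mathcal D$ be the down-set of $\mathcal N_k$ generated by their labels. There are at most $L(w_k(\mathcal D)+z^-(\mathcal D))$ such columns, and they have nonzero entries in $Lz^+(\mathcal D)$ rows. By (4) and Hall's theorem, the columns of $B_k$ can be matched to distinct rows through nonzero entries. Hence $B_k$ has a minor that uses all its columns and is a nonzero polynomial. For large $m$, the indeterminates can be given values at which the product of these $K$ minors is nonzero. Every $B_k$ then has full column rank.

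For a message vector $u$, the server sends the coset of $Cu$ modulo the column space of $E$.

Suppose $E\xi=0$. A row whose label contains $k$ involves only columns whose label contains $k$. The full rank of $B_k$ therefore forces $\xi$ to vanish on those columns. This holds for every $k$, so $\xi=0$. The coset can thus be described by $Lz^+(\Omega)-Lz^-(\Omega)=L\sigma$ symbols.

Finally, suppose that $u$ and $u'$ give the same coset and agree on the symbols held by cache $k$. Then $C(u-u')=E\xi$ for some $\xi$. On the rows whose label contains $k$, this is a linear relation among the columns of $B_k$. Hence $u$ and $u'$ agree on the symbols wanted by $k$, and cache $k$ can decode. ∎

## IV. Optimality of Signed Clique Cover Delivery

### A. Connection to Submodular Functions

Fix any code of rate $R$ for an instance, and let $X$ be its broadcast. Let $W_{\mathcal F}$ be the collection of messages with scope in $\mathcal F$, and define
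$$\rho(\mathcal F)=\frac1F\,H\big(X\mid W_{\Omega\setminus\mathcal F}\big),\qquad \mathcal F\subseteq\Omega .$$
Appendix A reviews the two facts about submodular functions that we use.

**Lemma 1.** *The function $\rho$ is submodular, with $\rho(\emptyset)=0$ and $\rho(\Omega)\le R$. For every cache $k$ and every family $\mathcal F$,*
$$w_k(\mathcal F)\le\rho(\mathcal F)-\rho(\mathcal F\setminus\mathcal N_k).\tag{5}$$

*Proof.* The broadcast is a function of the messages and has $RF$ bits, which gives the two boundary statements. For $S\notin\mathcal F$, independence of the messages gives
$$F\big[\rho(\mathcal F\cup\{S\})-\rho(\mathcal F)\big]=I\big(W_{\{S\}};\,X,W_{\Omega\setminus(\mathcal F\cup\{S\})}\big).$$
This does not increase as $\mathcal F$ grows, so $\rho$ is submodular.

The right side of (5) equals $I(X;W_{\mathcal F\cap\mathcal N_k}\mid W_{\Omega\setminus\mathcal F})/F$. Split $W_{\mathcal F\cap\mathcal N_k}$ into the part $W'$ held by $k$ and the part $W''$ wanted by $k$. Everything held by $k$ is contained in $(W',W_{\Omega\setminus\mathcal F})$. The mutual information is therefore at least
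$$I(X;W''\mid W',W_{\Omega\setminus\mathcal F})=H(W'')=Fw_k(\mathcal F).\qquad∎$$

### B. Two Classes of Caches

Fix a set $A\subseteq[K]$ of size $a$. The *type* of a set $S$ is $(i,j)=(|S\cap A|,|S\setminus A|)$. A price rule, or the array $w$ of an instance, is *$A$-symmetric* if it is invariant under all permutations of the caches that preserve $A$.

In a set of type $(i,j)$, an $A$-symmetric rule gives a price $\pi_1(i,j)$ to each member in $A$ and a price $\pi_2(i,j)$ to each other member. These prices are defined for $i\ge1$ and $j\ge1$, respectively. Definition 1 says that they are nonnegative, nonincreasing in both arguments, and satisfy
$$i\,\pi_1(i,j)+j\,\pi_2(i,j)=1\qquad\text{for }(i,j)\ne(0,0),\tag{6}$$
where a term with coefficient zero is omitted.

We now read off signed clique weights from the code by inclusion–exclusion. A related step in [19] needs higher-order inequalities that entropy does not satisfy in general. With two classes and signed weights, ordinary submodularity suffices.

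Let $\mathcal B_{i,j}=\{S\in\Omega:|S\cap A|\le i,\ |S\setminus A|\le j\}$. For $0\le i\le a$ and $0\le j\le K-a$, define
$$\zeta(i,j)=\rho(\mathcal B_{i,j})-\rho(\mathcal B_{i-1,j})-\rho(\mathcal B_{i,j-1})+\rho(\mathcal B_{i-1,j-1}).$$
Then $\zeta(0,0)=0$ and $\sum_{i,j}\zeta(i,j)=\rho(\Omega)$.

**Lemma 2.** *Let $D\subseteq\{0,\dots,a\}\times\{0,\dots,K-a\}$ be closed under decreasing either coordinate. Let $\mathcal D$ be the family of sets in $\Omega$ whose type is in $D$. Then*
$$\sum_{k\in A}w_k(\mathcal D)\le\sum_{(i,j)\in D}i\,\zeta(i,j),\qquad \sum_{k\notin A}w_k(\mathcal D)\le\sum_{(i,j)\in D}j\,\zeta(i,j).$$

*Proof.* The two claims are mirror images, so we prove the first. Put $\mathcal D_i=\{S\in\mathcal D:|S\cap A|\le i\}$.

A set $S\in\mathcal D$ belongs to exactly $a-|S\cap A|$ of the families $\mathcal D\setminus\mathcal N_k$, $k\in A$. Proposition A.1 therefore gives
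$$\sum_{k\in A}\rho(\mathcal D\setminus\mathcal N_k)\ge\sum_{i=0}^{a-1}\rho(\mathcal D_i).$$
Together with (5), this yields
$$\sum_{k\in A}w_k(\mathcal D)\le\sum_{i=0}^{a-1}\big[\rho(\mathcal D_a)-\rho(\mathcal D_i)\big]=\sum_{i=1}^{a}i\,\big[\rho(\mathcal D_i)-\rho(\mathcal D_{i-1})\big].\tag{7}$$

If $D$ has no point with first coordinate $i$, the $i$th term on the right is zero. Otherwise, let $(i,h)$ be the highest such point. Since $D$ is closed downward,
$$\mathcal D_{i-1}\cup\mathcal B_{i,h}=\mathcal D_i,\qquad \mathcal D_{i-1}\cap\mathcal B_{i,h}=\mathcal B_{i-1,h}.$$
By submodularity,
$$\rho(\mathcal D_i)-\rho(\mathcal D_{i-1})\le\rho(\mathcal B_{i,h})-\rho(\mathcal B_{i-1,h})=\sum_{j=0}^h\zeta(i,j).$$
Substituting in (7) proves the claim. ∎

**Theorem 2.** *For every instance, every $A\subseteq[K]$ and every $A$-symmetric price rule $\pi$, we have $\beta\ge v(\pi)$. If the array $w$ is $A$-symmetric for some $A$, then $\beta=\sigma$.*

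*Proof.* For $\theta\in[0,1)$, apply the first inequality of Lemma 2 to
$$D=\{(i,j): i=0\text{ or }\pi_1(i,j)>\theta\}.$$
Integration over $\theta$ gives
$$\sum_{k\in A}\sum_{S\ni k}\pi_k(S)w_k(S)\le\sum_{i,j}i\,\pi_1(i,j)\,\zeta(i,j).$$
Add the corresponding inequality for the other class and use (6). We obtain $v(\pi)\le\sum_{i,j}\zeta(i,j)\le R$.

If $w$ is $A$-symmetric, average an optimal rule over the permutations that preserve $A$. The result is an $A$-symmetric rule of value $\sigma$. Hence $\beta\ge\sigma$, and Theorem 1 gives equality. ∎

The first statement of Theorem 2 needs no symmetry of the instance. This will allow us to handle repeated requests.

### C. Four Caches

With at most four caches, the rule need not be symmetric either.

**Theorem 3.** *If $K\le4$, then $\beta=\sigma$ for every instance.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *There is an instance with five caches and $\beta<\sigma$. There is also an instance with three classes of interchangeable caches and $\beta<\sigma$.*

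*Proof.* Index five caches by $\mathbb Z_5$. The edges $\{k+1,k+2\}$, $\{k+1,k+3\}$, $\{k+3,k+4\}$ form a spanning tree of $\mathbb Z_5\setminus\{k\}$. For each $k$ and each edge $\{l,m\}$ of this tree, create one bit that is held by $k$ and wanted by the two caches outside $\{k,l,m\}$.

Send the vector of these 15 bits modulo the four-dimensional space of vectors with entries $\xi_l+\xi_m$, $\xi\in\mathbb F_2^5$. If such a vector vanishes on the bits held by $k$, then $\xi$ is constant outside $k$. It then vanishes on the bits wanted by $k$ as well. Hence $\beta\le11$.

Each edge lies in at most two of the trees. Every triple $S$ therefore has a member that holds no bit of scope $S$. Give this member price $1/2$ and the other two members price $1/4$. Use equal prices in all sets of other sizes. This is a price rule, and its value is $15\cdot\frac34>11$.

For the second claim, take three pairs of caches, with members indexed by $i,j,l\in\{1,2\}$, respectively. Create twelve bits $u_{jl},u'_{il},u''_{ij}$. Each is held by the two caches in its subscript and wanted by both members of the remaining pair.

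The eight sums $u_{jl}+u'_{il}+u''_{ij}$ satisfy all caches. They add up to zero, so one can be omitted, as in [5], and $\beta\le7$. In each scope, give price $3/10$ to the caches that want the bit and $1/5$ to those that hold it. Use equal prices in all other sets. This price rule has value $12\cdot\frac35>7$. ∎

## V. Optimal Solution to the Placement Problem

### A. Two Popularity Levels

Let the library consist of two groups. Group $c\in\{1,2\}$ has $N_c$ files, each requested with probability $P_c/N_c$, where $P_1+P_2=1$. Let $\mathbf y=(y^1,y^2)$ describe the symmetric placement that uses the probability vector $y^c$ for every file of group $c$.

Suppose that the caches in a set $A$ of size $a$ request files of group 1, the others request files of group 2, and all requests are distinct. This instance is $A$-symmetric. By Theorem 2, its optimal rate is exactly
$$\sigma_a(\mathbf y)=\max_{\pi_1,\pi_2}\sum_{(i,j)\ne(0,0)}\frac{\binom ai\binom{K-a}j}{\binom K{i+j-1}}\Big(i\,\pi_1(i,j)\,y^1_{i+j-1}+j\,\pi_2(i,j)\,y^2_{i+j-1}\Big).\tag{8}$$
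The maximum is over nonnegative $\pi_1,\pi_2$ that are nonincreasing in both arguments and satisfy (6). Define the rate and storage functions
$$r(\mathbf y)=\sum_{a=0}^K\binom KaP_1^aP_2^{K-a}\sigma_a(\mathbf y),\qquad m(\mathbf y)=\sum_{c=1}^2N_c\sum_{s=0}^K\frac sK\,y^c_s,$$
and let
$$R_{\rm LP}(M)=\min\{r(\mathbf y):m(\mathbf y)\le M\}.\tag{9}$$

Monotonicity only has to be imposed between neighbouring types, so (8) has $O(K^2)$ variables and constraints. Replacing each of the $K+1$ programs (8) by its dual turns (9) into one linear program with $O(K^3)$ variables and constraints. These numbers do not depend on the size of the library.

**Theorem 4.** *For two popularity levels, uncoded placement, and all $K$, $N_1$, $N_2$, $P_1$ and $M$,*
$$R_{\rm LP}(M+2)\ \le\ R^*(M)\ \le\ R_{\rm LP}(M).\tag{10}$$
*Moreover,*
$$R^*(M)\ \ge\ \Big(1-\frac{K-1}{\min\{N_1,N_2\}}\Big)R_{\rm LP}(M).\tag{11}$$

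*Proof.* See Appendix C. ∎

The gap in (10) comes only from repeated requests. In (3), a second cache that requests a subfile affects its price in the same way as a cache that stores it. We can therefore charge repeated requests to storage, at a cost of at most one file per group.

### B. Four Caches, and Two Cache Sizes

For a symmetric placement $\mathbf y=(y^n)_{n\in[N]}$, let $\sigma(\mathbf d;\mathbf y)$ be the maximum of (3) over all price rules.

**Theorem 5.** *For $K\le4$, uncoded placement, and every popularity distribution,*
$$R^*(M)=\min\Big\{\sum_{\mathbf d}\Big(\prod_kp_{d_k}\Big)\sigma(\mathbf d;\mathbf y)\ :\ \sum_{n,s}\frac sK\,y^n_s\le M\Big\}.$$
*This is a linear program with $O(N^4)$ variables and constraints.*

*Proof.* By Theorem 3, the optimal rate for any placement and any demand vector is the maximum of (3). This maximum is convex in the placement, and its expectation does not change when the caches are permuted. Averaging over all permutations shows that symmetric placements suffice. Dualizing each maximum gives the linear program. ∎

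Theorem 2 also applies when the two classes are defined by cache size.

**Corollary 1.** *Let $N\ge K$. Let cache $k$ have capacity $M_k$, where $M_k$ takes one value on a set $A$ and one value outside it. Under uncoded placement, the optimal value of $\max_{\mathbf d}R(\mathbf d)$ is*
$$\min_{x}\ \max_\pi\ \sum_k\sum_{T\not\ni k}x_T\,\pi_k(T\cup\{k\}).$$
*Here $\pi$ ranges over $A$-symmetric price rules. The probability vector $(x_T)$ depends only on the type of $T$ and satisfies $N\sum_{T\ni k}x_T\le M_k$ for all $k$. This is a linear program with $O(K^2)$ variables and constraints.*

*Proof.* For achievability, place every file according to $x$ and use the code of Theorem 1 for distinct requests. Its rate is the inner maximum, by the averaging in the proof of Theorem 2. The code works for all values of the messages, so it also works when some requested files coincide.

For the converse, take any placement and any $A$-symmetric rule. Average the bound of Theorem 2 over all vectors of distinct requests. This replaces $x^{d_k}_T$ in (3) by its mean over the files. Since the rule is $A$-symmetric, the bound is unchanged if we also average over all $T$ of the same type. The resulting $x$ is feasible and does not depend on the rule, so we may maximize over $\pi$. ∎

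### C. Comparison with SCC Delivery

In the following example, one fifth of the files receive half of the requests.

**Proposition 2.** *Let $K=4$, $P_1=P_2=1/2$, $N_1=4N_2$ and $M=0.3N$. Then $R_{\rm LP}(M)=119/96$, and the unique minimizer of (9) is $y^1_1=y^2_2=1$. The smallest expected rate of SCC delivery is $4/3=128/96$.*

*Proof.* See Appendix D. ∎

By Theorem 4, $R^*(M)$ tends to $119/96$ as the library grows. The minimizer has $y^1_1>y^2_1$, so it is not popularity-first. In particular, it is not obtained by memory sharing between the two-group placements of [1].

## VI. Conclusion

We introduced signed clique covers and proved that they are optimal index codes for two classes of interchangeable receivers and for at most four receivers. Under uncoded placement, this determines the expected rate for two popularity levels up to two files of cache capacity. It determines the expected rate exactly for any popularity distribution with at most four caches.

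The instances in Proposition 1 do not arise from symmetric placements with distinct requests. It remains open whether $\beta=\sigma$ for all instances that do. A positive answer would settle the large-library problem for any number of popularity levels.

## Appendix A: Review of Submodular Functions

Let $\rho$ be a submodular function on the subfamilies of $\Omega$, with $\rho(\emptyset)=0$. The following two facts are standard [23]. The first is the subadditivity of the Lovász extension.

**Proposition A.1.** *Given families $\mathcal F_1,\dots,\mathcal F_m$, let $\mathcal L_t$ consist of the sets that belong to at least $t$ of them. Then $\sum_{t=1}^m\rho(\mathcal F_t)\ge\sum_{t=1}^m\rho(\mathcal L_t)$.*

*Proof.* Replace two incomparable families by their union and intersection. This preserves all multiplicities, does not increase the left side, and increases $\sum_t|\mathcal F_t|^2$. The process therefore ends in a chain, which must be $\mathcal L_1\supseteq\dots\supseteq\mathcal L_m$. ∎

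**Proposition A.2.** *List the members of $\Omega$ in any order, and let $z_S$ be the increase of $\rho$ when $S$ is added to its predecessors. For every initial segment $\mathcal P$ of the list and every family $\mathcal G$,*
$$\rho(\mathcal P)=z(\mathcal P),\qquad \rho(\mathcal G)\ge\rho(\mathcal G\cap\mathcal P)+z(\mathcal G\setminus\mathcal P).$$

*Proof.* The equality telescopes. For the inequality, add the members of $\mathcal G\setminus\mathcal P$ to $\mathcal G\cap\mathcal P$ in the listed order. Each $S$ is added to a subfamily of its predecessors, so $\rho$ increases by at least $z_S$. ∎

## Appendix B: Proof of Theorem 3

By Theorem 1 and Lemma 1, it suffices to prove $v(\pi)\le\rho(\Omega)$ for every price rule. We first treat two special kinds of rules. We then show that every rule on four caches is a mixture of these.

A *token rule of order $q$* gives $q$ tokens to each cache and totally orders all the tokens. In a set $S$, each of the $q$ best tokens owned by members of $S$ earns $1/q$ for its owner. Rankings are the token rules of order one. The next proof uses one order of the sets that suits all caches, a property akin to the acyclicity condition of [22].

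**Lemma B.1.** *Every token rule satisfies $v(\pi)\le\rho(\Omega)$.*

*Proof.* Call the $q$th best token of $S$ its threshold. List $\Omega$ from the worst threshold to the best, and define $z$ as in Proposition A.2.

For $k\in S$, the number $q\pi_k(S)$ counts the tokens of $k$ that are at least as good as the threshold of $S$. Hence $\pi_k$ is nonincreasing along the list. Each family $\{S\ni k:\pi_k(S)>\theta\}$ therefore equals $\mathcal F\cap\mathcal N_k$ for an initial segment $\mathcal F$. By (5) and Proposition A.2,
$$w_k(\mathcal F)\le z(\mathcal F)-z(\mathcal F\setminus\mathcal N_k)=z(\mathcal F\cap\mathcal N_k).$$
Integrate over $\theta$ and sum over $k$. This gives $v(\pi)\le\sum_Sz_S\sum_{k\in S}\pi_k(S)=\rho(\Omega)$. ∎

Now let $K=4$ and $U=[4]$. A *tournament rule* distributes three units of $1/3$ in each set, as follows. Every member of every set gets one *basic* unit, except that one fixed cache $k$ gets none in $U$. In each pair, one member, called the winner, gets one *extra* unit. In each singleton, the only member gets two extra units.

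**Lemma B.2.** *Every tournament rule satisfies $v(\pi)\le\rho(\Omega)$.*

*Proof.* List $\Omega$ by increasing size, and define $z$ as in Proposition A.2. Let $\mathcal P$ consist of the singletons and pairs, and put $\mathcal T_u=\mathcal P\setminus\mathcal N_u$. Put $\mathcal F_k=\Omega\setminus\{U\}$, and $\mathcal F_u=\Omega$ for $u\neq k$.

The basic units contribute $\sum_uw_u(\mathcal F_u)$ to $3v(\pi)$. By (5) and Proposition A.2,
$$w_u(\mathcal F_u)\le\rho(\mathcal P)-\rho(\mathcal T_u)+z\big((\mathcal F_u\setminus\mathcal P)\cap\mathcal N_u\big).$$
Each set outside $\mathcal P$ occurs in the last term for exactly three values of $u$. Hence
$$\sum_uw_u(\mathcal F_u)\le3\rho(\Omega)+\rho(\mathcal P)-\sum_u\rho(\mathcal T_u).\tag{12}$$

Some cache wins at least two pairs, so the tournament has a transitive triple. Name it $\{1,2,3\}$. Let $\mathcal S$ consist of all singletons and the three pairs that contain $4$, and let $\mathcal E=\{\{4\}\}$. Proposition A.1, applied to $\mathcal T_1,\mathcal T_2,\mathcal T_3$, gives
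$$\sum_u\rho(\mathcal T_u)-\rho(\mathcal P)\ge\rho(\mathcal T_4)+\rho(\mathcal S)+\rho(\mathcal E).\tag{13}$$
The three families on the right contain each pair once and each singleton twice.

Let $\mathcal G$ be one of these families. The tournament has no directed cycle on the pairs of $\mathcal G$, so some ranking puts the winner of each such pair first. Apply (5) to the caches in the order of this ranking, removing $\mathcal N_u$ from the family after cache $u$. The sum telescopes to
$$\rho(\mathcal G)\ge\sum_{S\in\mathcal G}w_{\mathrm{first}(S)}(S).$$
The right side of (13) is therefore at least the contribution of the extra units to $3v(\pi)$. Adding this to (12) gives $3v(\pi)\le3\rho(\Omega)$. ∎

*Proof of Theorem 3.* We may assume $K=4$. Indeed, adding a cache that holds and wants nothing does not change $\beta$. A rule extends to it, with the same value, by giving it price one in every set that contains it.

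Let $\pi$ be a price rule. Below, $k,l,m,r$ denote the four caches in some order. Define the Block–Marschak coefficients [21]
$$b(m,k)=\pi_k(U\setminus m)-\pi_k(U),$$
$$c(k,l)=\pi_k(\{k,l\})-\pi_k(U)-b(m,k)-b(r,k).$$
The equalities in (1) give
$$\sum_{k\ne m}b(m,k)=\pi_m(U),\qquad c(k,l)+c(l,k)=b(m,r)+b(r,m).\tag{14}$$
In particular, the $b(m,k)$ sum to one, and $\pi$ can be recovered linearly from $(b,c)$. The inequalities in (1) give
$$b(m,k)\ge0,\qquad -c(k,l)\le\min\{b(m,k),b(r,k)\}.\tag{15}$$
The ranking $(m,k,l,r)$ has $b(m,k)=c(l,r)=1$, and its other coefficients are zero.

Put $\nu(k,l)=\max\{0,-c(k,l)\}$ and $c'(k,l)=c(k,l)+\nu(k,l)-\nu(l,k)$. By (14), $c(k,l)+c(l,k)\ge0$. It follows that
$$c'\ge0,\qquad c'(l,r)+c'(r,l)=b(m,k)+b(k,m).$$
For each cache $k$ and each $\theta>0$, let
$$Q=\{m:b(m,k)>\theta\},\qquad \Lambda=\{l:\nu(k,l)>\theta\}.$$
By (15), if $l\in\Lambda$, then both caches outside $\{k,l\}$ belong to $Q$.

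Construct a random array $\hat\pi^{k,\theta}$ in two steps.

1. For each $m\in Q$, order the two remaining caches as $(l,r)$ with probability $c'(l,r)/(b(m,k)+b(k,m))$. Add up the resulting $|Q|$ rankings $(m,k,l,r)$.
2. For each $l\in\Lambda$, move one unit of price in the set $\{k,l\}$ from $k$ to $l$.

Take expectations, integrate over $\theta$ and sum over $k$. Step 1 produces the coefficients $(b,c')$. Step 2 adds $\nu(l,k)-\nu(k,l)$ to the coefficient with index $(k,l)$, which turns $c'$ into $c$. Therefore
$$\pi=\sum_k\int_0^\infty\mathbb E\,\hat\pi^{k,\theta}\,d\theta,\qquad \sum_k\int_0^\infty|Q|\,d\theta=1.$$
Since $v$ is linear, it remains to show that $v(\hat\pi)\le|Q|\rho(\Omega)$ for every outcome $\hat\pi$. There are three cases.

*Case I ($\Lambda=\emptyset$).* The array is a sum of $|Q|$ rankings, and Lemma B.1 applies. This case includes $|Q|\le1$.

*Case II ($Q=\{m,r\}$ and $\Lambda=\{l\}$).* In the order $m,r,k,l$, the first two members of each set of size at least two get one unit each. The only possible exceptions are that $m$ gets both units of $\{m,l\}$, or that $r$ gets both units of $\{r,l\}$.

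Thus $\hat\pi/2$ is a token rule of order two. The first tokens of $m,r,k$ come first, and the second tokens of $k,l$ come last. The second token of $m$ precedes the first token of $l$ exactly when $m$ gets both units of $\{m,l\}$, and likewise for $r$. Lemma B.1 applies.

*Case III ($|Q|=3$).* In $U$, each cache other than $k$ gets one unit. In every triple, each member gets one unit. Every pair is split as $(2,1)$ or $(1,2)$, both before and after Step 2. Thus $\hat\pi/3$ is a tournament rule, and Lemma B.2 applies. ∎

## Appendix C: Proof of Theorem 4

*Achievability.* Use a minimizer $\mathbf y$ of (9). When $a$ caches request files of group 1, use the code of Theorem 1 for distinct requests, which has rate $\sigma_a(\mathbf y)$. It works for all values of the messages, and hence also when requests coincide. The expected rate is $r(\mathbf y)$.

*Converse.* Take any scheme, with a placement $x$ that need not be symmetric. Define
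$$y^c_s=\frac1{N_c}\sum_{n\text{ in group }c}\ \sum_{|T|=s}x^n_T.$$
Averaging the $K$ capacity constraints gives $m(\mathbf y)\le M$.

Let $T_c$ be a random subset of $[K]$ whose size has law $y^c$ and which is uniform given its size. Independently, let $J_c$ contain each cache independently with probability $1/N_c$. The set $T_c\cup J_c$ is again uniform given its size. Let $\tilde y^c$ be the law of that size. Since $\mathbb E|J_c|=K/N_c$,
$$m(\tilde{\mathbf y})\le m(\mathbf y)+2\le M+2.\tag{16}$$

For each $a$, choose $(\pi_1,\pi_2)$ attaining $\sigma_a(\tilde{\mathbf y})$. For each set $A$ of size $a$, let $\pi^A$ be the corresponding $A$-symmetric rule. Now let $A$ be the random set of caches that request files of group 1. By Theorem 2 and (3),
$$R(\mathbf d)\ge\sum_k\sum_{T\not\ni k}x^{d_k}_T\,\pi^A_k(T\cup G_{d_k}).\tag{17}$$

Fix $k$, a set $T\not\ni k$, and a file $n$ of group $c$. Condition on $A$ and on $d_k=n$. The other caches then belong to $G_n$ independently, each with probability $1/N_c$ or $0$. We can thus couple $G_n$ and $J_c$ so that $G_n\subseteq J_c\cup\{k\}$. Since prices are nonnegative and monotone,
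$$\mathbb E\big[\pi^A_k(T\cup G_n)\mid d_k=n\big]\ \ge\ \mathbb E\big[\mathbf 1\{k\notin J_c\}\,\pi^A_k(T\cup J_c\cup\{k\})\mid d_k=n\big],\tag{18}$$
where $J_c$ is independent of $A$ on the right.

Given $d_k=n$, each other cache lies in $A$ independently with probability $P_1$. The right side of (18) therefore depends only on $c$ and $|T|$. Denote it by $\psi_c(|T|)$. Taking expectations in (17) gives
$$\mathbb ER(\mathbf d)\ge\sum_c\frac{P_c}{N_c}\sum_{n\text{ in group }c}\sum_T(K-|T|)\,x^n_T\,\psi_c(|T|)=\sum_cP_c\sum_s(K-s)\,y^c_s\,\psi_c(s).$$

Let $c(k)$ be the group requested by cache $k$. Since $\Pr(|T_c|=s,\ k\notin T_c)=y^c_s(K-s)/K$, the last expression equals
$$\mathbb E\sum_k\mathbf 1\{k\notin T_{c(k)}\cup J_{c(k)}\}\ \pi^A_k\big(T_{c(k)}\cup J_{c(k)}\cup\{k\}\big),$$
with the sets $T_c,J_c$ independent of $A$.

Conditioned on $A$, this is the value of $\pi^A$ for distinct requests and the placement $\tilde{\mathbf y}$. By the choice of the rule, that value is $\sigma_{|A|}(\tilde{\mathbf y})$. Hence $\mathbb ER(\mathbf d)\ge r(\tilde{\mathbf y})$, and (16) gives the lower bound in (10).

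To prove (11), choose the rules to attain $\sigma_a(\mathbf y)$ instead. Given $A$ and $d_k=n$, the event $G_n=\{k\}$ has probability at least $\eta=1-(K-1)/\min\{N_1,N_2\}$. The left side of (18) is therefore at least
$$\eta\,\mathbb E[\pi_k^A(T\cup\{k\})\mid d_k=n].$$
The same computation with $J_c=\emptyset$ gives $\mathbb ER(\mathbf d)\ge\eta\,r(\mathbf y)$. This proves (11) when $\eta\ge0$, and (11) is trivial otherwise. ∎

## Appendix D: Proof of Proposition 2

Write $\bar s_c=\sum_ssy^c_s$. The storage constraint is $4\bar s_1+\bar s_2\le6$.

*Achievability.* For $y^1_1=y^2_2=1$, the subfiles of groups 1 and 2 have sizes $1/4$ and $1/6$. If $a=0$, SCC delivery has rate $2/3$. If $a\ge1$, send an XOR of length $1/4$ to every pair that meets $A$. This serves all caches in $A$.

For $a\ge2$, these XORs also have room for all subfiles wanted outside $A$. When $a=2$, the subfile held by both members of $A$ is split equally between two XORs. The rates for $a=2,3,4$ are $5/4$, $3/2$ and $3/2$.

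For $a=1$, each cache outside $A$ wants two subfiles held by the cache in $A$, and receives a part of size $1/8$ of each in this way. The remainders take three XORs of length $1/24$. One more XOR of length $1/6$ serves the triple outside $A$. The total is $25/24$.

With weights $(1,4,6,4,1)/16$, the expected rate is $119/96$.

*Converse.* For $a\ne1$, divide the price of $S$ equally over $S\cap A$ if this set is nonempty, and over $S$ otherwise. For $a=1$, give the cache in $A$ price $1/2$ in pairs and $0$ in larger sets, and divide the rest equally. These are price rules. Substituting them in (8) gives $16\,r(\mathbf y)\ge\sum_{c,s}g_c(s)y^c_s$, where

| $s$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $g_1(s)$ | 32 | 33/2 | 22/3 | 11/4 | 0 |
| $g_2(s)$ | 32 | 15/2 | 10/3 | 5/4 | 0 |

We have $g_1(s)\ge\frac{33}2-12(s-1)$, with equality only at $s=1$. Likewise $g_2(s)\ge\frac{10}3-3(s-2)$, with equality only at $s=2$. The storage constraint now gives $16\,r(\mathbf y)\ge119/6$, with equality only for the stated placement.

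*SCC delivery.* The expected SCC rate is convex in the placement, so we may use a symmetric placement that treats the files of each group alike. The rate is then
$$\sum_{s=0}^3\frac{4-s}{s+1}\,\mathbb E\max_{1\le t\le s+1}y^{c_t}_s,$$
where the $c_t$ are independent and uniform on $\{1,2\}$. Each expectation is at least $\lambda_sy^1_s+(1-\lambda_s)y^2_s$ for any $\lambda_s\in[2^{-s-1},1-2^{-s-1}]$.

Take $(\lambda_0,\dots,\lambda_3)=(\frac12,\frac23,\frac12,\frac13)$. The coefficients of $y^1_s$ and $y^2_s$ are then at least $\frac53-\frac{2s}3$ and $\frac23-\frac s6$ for $0\le s\le4$. The rate is thus at least $\frac73-\frac16(4\bar s_1+\bar s_2)\ge\frac43$. Equality holds when $y^c_1=4/5$ and $y^c_2=1/5$ for both groups. ∎
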